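# A SHORT PROOF OF CONSISTENT JOINT ORDER ESTIMATION FOR MARKOV CHAINS WITH MARKOV REGIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chambaz and Matias proved that the number of hidden states and the memory of a finite-alphabet Markov chain with Markov regime can be estimated by penalized maximum likelihood, with strong consistency and no prior bound. We give a short, self-contained proof of their theorem, with the same penalty and assumptions. The main step is that the Hellinger affinity between the true law and an entire model is submultiplicative in the sample size. This replaces the Shannon–Breiman–McMillan theorem, the positivity of divergence rates and the construction of a sieve. It also shows that underestimation has exponentially small probability.

**Mathematics Subject Classification.** 62B10, 62M05, 62M07.

**Keywords and phrases.** Markov regime, order estimation, hidden Markov model, Hellinger affinity.

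## 1. Introduction

### Markov chains with Markov regime

Fix an alphabet $\mathcal Y=\{1,\dots,r\}$ with $r\ge2$, and write $y_s^t$ for $y_s,\dots,y_t$. Given $k\ge1$ and $m\ge0$, put $\mathcal X=\{1,\dots,k\}$. A parameter $\theta$ is a list of probability vectors, called its *rows*: a vector $a(x,\cdot)$ on $\mathcal X$ for each $x\in\mathcal X$, and a vector $b(\cdot|u;x)$ on $\mathcal Y$ for each $(x,u)\in\mathcal X\times\mathcal Y^m$. Zero entries are allowed. The parameters form a compact set $\Theta^{k,m}$ of dimension
$$N(k,m)=k(k-1)+kr^m(r-1).$$

The Markov chain with Markov regime (MCMR) with parameter $\theta$, started from $z=(x_0,y_{1-m}^0)\in\mathcal X\times\mathcal Y^m$, is the process $\{X_t,Y_t\}_{t\ge1}$ with law
$$\mathbb P_{z,\theta}(x_1^n,y_1^n)=\prod_{t=1}^n a(x_{t-1},x_t)\,b(y_t|y_{t-m}^{t-1};x_t).\tag{1}$$
Only $\{Y_t\}$ is observed. Its law is denoted by the same symbol, and for a word $y\in\mathcal Y^n$ we write $\mathbb P(y)=\mathbb P\{Y_1^n=y\}$. Hidden Markov models (HMMs) are the case $m=0$.

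The state $Z_t=(X_t,Y_{t-m+1}^t)$ is a finite Markov chain. If $Z_0$ has distribution $\mu$, the process has law $\mathbb P_{\mu,\theta}=\sum_z\mu(z)\mathbb P_{z,\theta}$. Let $\Pi^{k,m}$ be the set of stationary laws $\mathbb P_{\pi,\theta}$ of $\{Y_t\}$, where $\theta\in\Theta^{k,m}$ and $\pi$ is invariant for $\{Z_t\}$.

### The order of a MCMR

Following Chambaz and Matias [2], sort the pairs $(k,m)$ by increasing $N(k,m)$, breaking ties by increasing $k$. This is a total order $\prec$ in which each pair has finitely many predecessors. The *order* of a law $\mathbb P_0\in\bigcup_{k,m}\Pi^{k,m}$ is the first pair $(k_0,m_0)$ such that $\mathbb P_0\in\Pi^{k_0,m_0}$.

Two conventions deserve comment. First, formula (1) of [2] attaches the initial distribution to $(X_1,Y_1^m)$. For $m\ge2$ we read this as $(X_m,Y_1^m)$, so that every $\theta$ has a stationary version, as is assumed there. The stationary laws are then exactly those above. Second, [2] admits non-invariant initial distributions when defining the order. By Lemma 3.5 below, this does not change the order of a stationary ergodic law.

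### Earlier work

Order estimation for HMMs by coding arguments was developed in [6,8,11,15]. The method was carried over to MCMRs in [2] and to hidden context trees in [5]. The recent results of [7] on the BIC criterion concern a finite nested family of models under regularity conditions, and do not cover the present setting.

The only earlier proof of Theorem 3.1 known to us is that of [2]. It rests on four results whose extension to MCMRs is left to the reader: a mixture inequality with explicit Gamma-function constants, a Shannon–Breiman–McMillan theorem for likelihood ratios, Kieffer's positive lower bound on divergence rates [11], and an equicontinuity lemma used to build a sieve. We need only a crude form of the first, which we prove, and none of the other three.

Our treatment of overestimation is the classical one [2,8], based on the code of Krichevsky and Trofimov [13] (see also [3,16]). It is shortened by the observation that the penalty absorbs any constant that is exponential in the dimension.

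For underestimation, the closest argument is the consistency proof of Douc, Moulines, Olsson and van Handel [4]. Like Leroux [14], they exploit a submultiplicative likelihood, and they combine it with Wald's compactness argument [17]. We borrow both ideas. Their proof also uses the Shannon–Breiman–McMillan theorem for the true law, and a large deviation estimate. We avoid these by using that the true law is itself submultiplicative up to a constant, a known property of HMMs (see [1]).

The link between singularity and vanishing Hellinger affinity is classical [12]. For two fixed laws, factorization inequalities are applied to Rényi divergences in [9], and exponential error bounds for distinguishable HMMs are proved in [10]. Error exponents for HMM order estimation are obtained in [8] by large deviations. Our contribution is to apply submultiplicativity to an affinity in which the supremum over parameters is taken *inside* the sum. One finite sample size then controls a whole neighbourhood of parameters for all larger sample sizes.

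### Content of the paper

Section 2 recalls the estimator. The theorem is stated in Section 3, and the two kinds of error are bounded in Sections 3.1 and 3.2. Appendix A contains the coding computation. Apart from elementary analysis and measure theory, we use only Birkhoff's theorem and the ergodic theorem for finite Markov chains.

## 2. Estimation procedure

Let $\mathrm{ML}_{k,m}(y)=\sup_{\mathbb P\in\Pi^{k,m}}\mathbb P(y)$. The estimator of [2] is
$$\widehat{(k,m)}_n\in\operatorname*{argmin}_{k\ge1,\ m\ge0}\big\{-\log \mathrm{ML}_{k,m}(Y_1^n)+\mathrm{pen}(n,k,m)\big\}.\tag{2}$$
The penalty depends on a number $\alpha>1$ and a function $\varphi$ from pairs to $\mathbb N$, strictly increasing for $\prec$:
$$\mathrm{pen}(n,k,m)=\sum_{(k',m')\preccurlyeq(k,m)}\Big(\tfrac12N(k',m')\log n+\tau(n,k',m')\Big)+\alpha\varphi(k,m)\log n,\tag{3}$$
where
$$\begin{aligned}\tau(n,k,m)=\max\Big(0,\ &\log k+m\log r-k\log\frac{\Gamma(k/2)}{\Gamma(1/2)}-kr^m\log\frac{\Gamma(r/2)}{\Gamma(1/2)}\\&+\frac{k^2(k-1)}{4n}+\frac{kr^{m+1}(r-1)}{4n}+\frac{5k}{24n}(1+r^m)\Big).\end{aligned}$$
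We shall use only that $\tau$ is nonnegative, and bounded in $n$ for fixed $(k,m)$. For $n\ge2$ the minimum in (2) is attained, because $0<\mathrm{ML}_{k,m}\le1$ and the penalty tends to infinity along $\prec$. Ties may be broken by any rule.

To dispose of invariant distributions, we sum over the starting state:
$$g_\theta=\sum_{z\in\mathcal X\times\mathcal Y^m}\mathbb P_{z,\theta},\qquad M_{k,m}(y)=\sup_{\theta\in\Theta^{k,m}}g_\theta(y).$$
Thus $g_\theta$ is a measure of mass $kr^m$ on infinite sequences, $g_\theta(y)$ is a polynomial in $\theta$ for each word $y$, and $\mathrm{ML}_{k,m}\le M_{k,m}$.

## 3. Consistency

The result to be proved is Theorem 3.1 of [2].

**Theorem 3.1.** *Suppose that $\{Y_t\}$ has a stationary ergodic law $\mathbb P_0\in\bigcup_{k,m}\Pi^{k,m}$ of order $(k_0,m_0)$. For every $\alpha$ and $\varphi$ as above, the estimator given by (2) and (3) equals $(k_0,m_0)$ for all large $n$, $\mathbb P_0$-almost surely.*

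Number the pairs $j=1,2,\dots$ along $\prec$, and write $N_j$, $\mathrm{ML}_j$, $M_j$ and $\mathrm{pen}(n,j)$ accordingly. Let $j_0$ and $\hat\jmath_n$ be the ranks of the true and estimated orders. If rank $j$ is selected on observing $y\in\mathcal Y^n$, then (2) gives
$$\mathbb P_0(y)\le \mathrm{ML}_{j_0}(y)\le e^{\mathrm{pen}(n,j_0)-\mathrm{pen}(n,j)}M_j(y).\tag{4}$$
We use this inequality as it stands when $j>j_0$, and take its square root when $j<j_0$. The resulting Propositions 3.2 and 3.4 show that $\sum_n\mathbb P_0\{\hat\jmath_n\ne j_0\}<\infty$. The theorem then follows from the Borel–Cantelli lemma.

### 3.1. No overestimation

**Proposition 3.2.** *In the setting of Theorem 3.1, $\mathbb P_0\{\hat\jmath_n>j_0\}=O(n^{-\alpha})$.*

We need one bound on the size of a model, which is proved in Appendix A.

**Lemma 3.3.** *For all $j\ge1$ and $n\ge1$,*
$$\sum_{y\in\mathcal Y^n}M_j(y)\le(e^2\sqrt n)^{N_j}.$$

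*Proof of Proposition 3.2.* Let $j>j_0$. Since $\tau\ge0$ and $\varphi$ increases by at least one at each rank,
$$\mathrm{pen}(n,j)-\mathrm{pen}(n,j_0)\ge\Big(\tfrac12\sum_{j_0<i\le j}N_i+\alpha(j-j_0)\Big)\log n.$$
Summing (4) over the words on which $j$ is selected and applying Lemma 3.3, we get
$$\mathbb P_0\{\hat\jmath_n=j\}\le\Big[e^{2N_j}\prod_{j_0<i<j}n^{-N_i/2}\Big]\,n^{-\alpha(j-j_0)}.$$

If $(k,m)$ has rank $j-1$, then $(k,m+1)$ has rank at least $j$, so $N_j\le N(k,m+1)\le rN_{j-1}$. For $n\ge e^{4r}$ this gives $e^{2N_j}\le n^{N_{j-1}/2}$. The bracket is then at most $1$ for every $j\ge j_0+2$, and it equals $e^{2N_{j_0+1}}$ for $j=j_0+1$. Hence, for such $n$,
$$\mathbb P_0\{\hat\jmath_n>j_0\}\le e^{2N_{j_0+1}}\sum_{i\ge1}n^{-\alpha i}=O(n^{-\alpha}).\qquad\square$$

### 3.2. No underestimation

**Proposition 3.4.** *In the setting of Theorem 3.1, $\mathbb P_0\{\hat\jmath_n<j_0\}=O(e^{-\gamma n})$ for some $\gamma>0$.*

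The proof has two steps. The first separates $\mathbb P_0$ from each single parameter of a smaller model, without any rate. The second shows that this separation is automatically uniform and exponential.

**Lemma 3.5.** *If $(k,m)\prec(k_0,m_0)$ and $\theta\in\Theta^{k,m}$, then $g_\theta$ and $\mathbb P_0$ are mutually singular.*

*Proof.* Let $G$ be the set of infinite sequences in which every word $w$ has limiting frequency $\mathbb P_0(w)$. By Birkhoff's theorem, $\mathbb P_0(G)=1$.

Under $\mathbb P_{z,\theta}$, the finite Markov chain $\{Z_t,Y_t\}$ almost surely enters one of its closed irreducible classes. By the ergodic theorem for finite chains, which does not require aperiodicity, the word frequencies of $\{Y_t\}$ then converge to the word probabilities of the stationary chain on that class. These are given by a law in $\Pi^{k,m}$. As $\mathbb P_0\notin\Pi^{k,m}$, that law differs from $\mathbb P_0$ on some word. So $\mathbb P_{z,\theta}(G)=0$ for every $z$, and $g_\theta(G)=0$. $\square$

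**Lemma 3.6.** *If $(k,m)\prec(k_0,m_0)$, there is $\rho\in(0,1)$ such that*
$$\sum_{y\in\mathcal Y^n}\sqrt{\mathbb P_0(y)M_{k,m}(y)}=O(\rho^n).$$

*Proof.* In any model, the Markov property gives, for words $u\in\mathcal Y^n$ and $v\in\mathcal Y^\ell$,
$$\mathbb P_{\mu,\theta}(uv)=\sum_z\mathbb P_{\mu,\theta}\{Y_1^n=u,\ Z_n=z\}\,\mathbb P_{z,\theta}(v).\tag{5}$$
Bounding $\mathbb P_{z,\theta}(v)$ by $g_\theta(v)$ and summing over the point masses $\mu$, we obtain
$$g_\theta(uv)\le g_\theta(u)g_\theta(v).$$
Now write $\mathbb P_0=\mathbb P_{\pi_0,\theta_0}$ with $\pi_0$ invariant, and let $1/c$ be the smallest positive entry of $\pi_0$. When (5) is applied to $\mathbb P_0$, only states with $\pi_0(z)>0$ contribute, because $Z_n$ has law $\pi_0$. These states satisfy $\mathbb P_{z,\theta_0}(v)\le c\,\mathbb P_0(v)$, so
$$\mathbb P_0(uv)\le c\,\mathbb P_0(u)\mathbb P_0(v).$$
For nonempty $U\subset\Theta^{k,m}$, define the affinity
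$$H_n(U)=\sum_{y\in\mathcal Y^n}\ \sup_{\theta\in U}\sqrt{c\,\mathbb P_0(y)\,g_\theta(y)}.$$
The two preceding inequalities yield
$$H_{n+\ell}(U)\le H_n(U)H_\ell(U).\tag{6}$$

Fix $\theta\in\Theta^{k,m}$ and $\varepsilon>0$. In the finite measure $\mathbb P_0+g_\theta$, the separating set of Lemma 3.5 can be approximated by an event depending on finitely many coordinates. This provides $\ell\ge1$ and $E\subset\mathcal Y^\ell$ with $g_\theta(E)\le\varepsilon$ and $\mathbb P_0(E^c)\le\varepsilon$. By the Cauchy–Schwarz inequality on $E$ and on $E^c$,
$$H_\ell(\{\theta\})\le\sqrt{c\,\mathbb P_0(E)g_\theta(E)}+\sqrt{c\,\mathbb P_0(E^c)g_\theta(E^c)}\le\sqrt{c\varepsilon}\,\big(1+\sqrt{kr^m}\big).$$
Choose $\varepsilon$ so that the right side is less than $1$. The sum defining $H_\ell$ involves finitely many continuous functions of the parameter, so $H_\ell(U)<1$ for some open neighbourhood $U$ of $\theta$ in $\Theta^{k,m}$. Writing $n=q\ell+s$ with $1\le s\le\ell$, we get from (6) that $H_n(U)\le H_\ell(U)^qH_s(U)$. Thus $H_n(U)$ decays exponentially in $n$.

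By compactness, finitely many such neighbourhoods $U_1,\dots,U_p$ cover $\Theta^{k,m}$. Since $c\ge1$, the sum in the statement is at most $H_n(U_1)+\dots+H_n(U_p)$. $\square$

*Proof of Proposition 3.4.* Let $j<j_0$. Write $\mathbb P_0(y)=\sqrt{\mathbb P_0(y)}\sqrt{\mathbb P_0(y)}$ and apply (4) to one factor. As $\mathrm{pen}(n,j)\ge0$,
$$\mathbb P_0\{\hat\jmath_n=j\}\le e^{\mathrm{pen}(n,j_0)/2}\sum_{y\in\mathcal Y^n}\sqrt{\mathbb P_0(y)M_j(y)}.$$
The first factor grows polynomially, since $\mathrm{pen}(n,j_0)=O(\log n)$. The sum decays exponentially by Lemma 3.6. Adding over the finitely many $j<j_0$ finishes the proof. $\square$

## Appendix A. Proof of Lemma 3.3

Let $(k,m)$ have rank $j$, and fix a starting state $z$. Formula (1) produces $(x_1^n,y_1^n)$ by $2n$ successive draws. Each draw uses a row of $\theta$ determined by $z$ and the earlier draws, and no row is used more than $n$ times.

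Define a probability $K_z$ on $(\mathcal X\times\mathcal Y)^n$, not depending on $\theta$, by making the same draws with the rule of [13]. Under this rule, a row of length $d$ that has been used $s$ times, with outcome $i$ occurring $s_i$ times, next gives $i$ with probability $(s_i+\frac12)/(s+\frac d2)$.

Fix a path $(x_1^n,y_1^n)$ and a row $(p_1,\dots,p_d)$ of $\theta$. Suppose the path uses this row $t$ times in all, with outcome counts $t_1,\dots,t_d$. The row contributes to $\mathbb P_{z,\theta}(x_1^n,y_1^n)$ and to $K_z(x_1^n,y_1^n)$ the respective factors
$$P=\prod_{i=1}^dp_i^{t_i},\qquad Q=\frac{\prod_{i=1}^d\prod_{l=1}^{t_i}(l-\frac12)}{\prod_{l=1}^t(l-1+\frac d2)}.$$
We claim that
$$P\le(e\sqrt n)^{d-1}Q.\tag{7}$$

If $t=0$ or $d=1$, then $P=Q=1$. So let $t\ge1$ and $d\ge2$. By concavity, $\log(l-\frac12)\ge\int_{l-1}^l\log u\,du$. The numerator of $Q$ is therefore at least $\prod_i(t_i/e)^{t_i}$, with $0^0=1$. From $t!\le e\sqrt t\,(t/e)^t$ and $\sum_{l\le t}1/l\le\log(et)$, the denominator satisfies
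$$t!\prod_{l=1}^t\Big(1+\frac{d-2}{2l}\Big)\le e\sqrt t\,(t/e)^t(et)^{(d-2)/2}\le(e\sqrt n)^{d-1}(t/e)^t.$$
Hence $(e\sqrt n)^{d-1}Q\ge\prod_i(t_i/t)^{t_i}$. The last product is at least $P$, because empirical frequencies maximize a multinomial likelihood. This proves (7).

The numbers $d-1$ add up to $N_j$ over all rows. Multiplying (7) over the rows gives
$$\mathbb P_{z,\theta}(x_1^n,y_1^n)\le(e\sqrt n)^{N_j}K_z(x_1^n,y_1^n).$$
Sum over $x_1^n$ and $z$, take the supremum over $\theta$, and then sum over $y_1^n$. Each $K_z$ has mass one, so
$$\sum_{y\in\mathcal Y^n}M_j(y)\le kr^m(e\sqrt n)^{N_j}.$$
The lemma follows because $kr^m\le N_j\le e^{N_j}$. $\square$
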